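# Weight decay breaks the exclusion principle of a Fermi-Bose machine on orthonormal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fermi-Bose machine treats inputs with different labels as fermions. We ask whether they obey an exclusion principle, that is, whether different classes occupy different points in the ground state. We study one layer of $K$ units with weight decay and a ReLU hinge, trained on all pairs of orthonormal inputs from equally large classes. The units are linear, or tanh with a sufficiently small target distance. For sufficiently many classes, the answer is governed by the weight decay per input, $\kappa$. For $1/2\le\kappa<1$, every global minimum has exactly $K+1$ distinct prototypes, forming a regular simplex. For large $K$ and $\kappa$ between $\frac12K^{-1/3}$ and $\frac12$, apart from narrow windows at both ends, it has exactly $2K$, forming a cross-polytope. The lower threshold is asymptotically sharp: once $\kappa$ is below it by a fixed factor, the number of prototypes is superlinear in $K$.

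## I. Introduction

A hidden layer is useful for classification only if it keeps the classes apart. The Fermi-Bose machine (FBM) of Xie, Wang and Huang [1] pursues this with a local loss. Pairs with equal labels (bosons) attract, and pairs with different labels (fermions) repel until their squared distance reaches a target $d_F$. The theory in [1] has two classes, and the experiments have ten classes and a thousand units. In both cases the fermions have all the room they need. What happens when they are crowded? The repulsion is bounded and weight decay charges for space, so the machine could either squeeze all classes together or merge some of them exactly.

Results for other losses suggest squeezing. Neural collapse places a few classes on a simplex [2]. With normalized features and cross-entropy, more classes form codes on the sphere [3], which were recently classified for $K+2$ to $2K$ classes [4]. In the many-class limit, normalized cross-entropy and InfoNCE losses favor the uniform distribution [5,6]. Merging is known under class imbalance [7,8], and Ref. [8] lists the contrastive geometry of more than $K+1$ classes as open. Particle systems show the other possibility. Penetrable spheres pile up exactly at high density [9], and certain power-law energies are minimized on the vertices of a simplex [10].

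We show that the FBM merges classes even when they are balanced and their inputs are orthonormal. In the setting of Sec. II, we determine the many-class ground states of a wide layer for weight decay per input between $\frac12K^{-1/3}$ and $1$, except in two narrow windows. We also prove that the number of prototypes jumps at the lower end of this range.

The closest mathematical result is Balla's theorem [11]: there are at most $(2+o(1))K$ unit vectors in $\mathbb R^K$ with inner products at most $o(K^{-2/3})$, and this exponent is optimal. We adapt two ingredients of his proof, a trace bound and a positivity test on the negative part of a row of the Gram matrix. Our prototypes are subject to neither a sphere constraint nor a separation constraint, and we obtain exact minimizers and the sharp constant in the threshold.

## II. Machine setting

There are $C\ge2$ classes with $n$ inputs each, and the $nC$ inputs are orthonormal. An input $\mathbf v$ has activity $\mathbf h=\phi(\mathbf W\mathbf v)\in\mathbb R^K$, where $\phi$ is the identity or tanh. We pair the inputs exhaustively and use the exact ReLU as the hinge in the loss of [1]:

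$$
\mathcal L=\frac12\sum_{\text{boson pairs}}D^2+\frac12\sum_{\text{fermion pairs}}(d_F-D^2)_++\frac{\lambda_w}{2}\|\mathbf W\|^2. \tag{1}
$$

Here $D$ is the distance between two activities, $t_\pm=\max(\pm t,0)$, and $d_F,\lambda_w>0$. A ground state is a global minimizer of $\mathcal L$.

In a ground state, $\mathbf W$ vanishes on the orthogonal complement of the inputs. Hence $\|\mathbf W\|^2=\sum|\phi^{-1}(\mathbf h)|^2$, and the activities are free variables, as in the unconstrained features model [12].

The bosons always condense. With the other classes fixed, all members of a class feel the same one-body potential. Moving them to the member with the lowest potential strictly lowers $\mathcal L$, unless they already coincide. Class $c$ therefore has a single activity $\sqrt{d_F}\,x_c$, and we call $x_c$ its prototype.

Define $\mu=C^{-1}\sum_c\delta_{x_c}$, with mean $\bar x$, and put

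$$
\kappa=\frac{\lambda_w}{nC},\qquad G(x,y)=1-|x-y|^2,\qquad w(t)=t_+-\kappa t=(1-\kappa)t_++\kappa t_-.
$$

Since $2\int|x|^2d\mu=1-\iint G\,d\mu\,d\mu+2|\bar x|^2$, the loss becomes

$$
\frac{4\mathcal L}{n^2C^2d_F}-\kappa+\frac1C=\mathcal F(\mu):=\mathcal E_\kappa(\mu)+2\kappa|\bar x|^2+\int Y\,d\mu, \tag{2}
$$

where

$$
\mathcal E_\kappa(\mu)=\iint w(G)\,d\mu\,d\mu,\qquad Y(x)=2\kappa\left[\frac{|\phi^{-1}(\sqrt{d_F}\,x)|^2}{d_F}-|x|^2\right]\ge0.
$$

We set $Y=+\infty$ outside the range of the units. For linear units $Y=0$. For tanh units, $Y$ and $\nabla Y$ are $O(d_F)$ on bounded sets as $d_F\to0$.

## III. Results

### A. The many-class energy has a simplex phase and a cross-polytope phase

Let $E$ be the minimum of $\mathcal E_\kappa$ over all probability measures on $\mathbb R^K$. A *simplex* will mean $K+1$ points at mutual distance one. A *cross-polytope* will mean a congruent copy of $\{\pm e_i/\sqrt2\}_{i\le K}$. Put

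$$
\kappa_c=\tfrac12K^{-1/3}.
$$

Let $\alpha=4/3$ if $K$ is the cube of a prime power, and $\alpha=1.15$ otherwise.

**Theorem 1.** There is an absolute constant $B$ such that the following hold for every $K$.

**(a)** If $\frac12-\frac1{2(K+5)}<\kappa<1$, the minimizers of $\mathcal E_\kappa$ are exactly the uniform measures on simplices, and $E=(1-\kappa)/(K+1)$.

**(b)** If $\kappa_c+BK^{-2/3}<\kappa<\frac12-\frac1{2K}-\frac B{K^2}$, the minimizers are exactly the uniform measures on cross-polytopes, and $E=1/(2K)$.

**(c)** If $0<\kappa\le(1-\delta)\kappa_c$ with $\delta>0$, then $|E-\kappa K^{-2/3}|\le BK^{-\alpha}$, and every minimizer has at least $\delta K^\alpha/B$ support points.

The interval in (b) is nonempty for all sufficiently large $K$.

The threshold $\kappa_c$ balances two costs. The cross-polytope pays $1/(2K)$ for merging classes. A slightly larger sphere holds about $K^{4/3}$ fully separated prototypes and pays about $\kappa K^{-2/3}$ for its extra radius. The main work is to exclude all other arrangements, including those with unequal radii, unequal masses and partial overlaps.

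The gap of width $O(K^{-2})$ between (a) and (b) cannot be removed. Split the mass of one simplex vertex equally between it and its mirror image in the opposite facet. These two points have $G=-(K+2)/K$, so the split lowers the energy when $\kappa<K/(2K+2)$. This includes $\kappa=\frac12-\frac1{2K}$, where the simplex and the cross-polytope have equal energy.

### B. Classes merge exactly in the finite network

**Theorem 2.** Consider the machine of Sec. II.

**(i)** Fix $K$ and $\kappa$ as in Theorem 1(a) or 1(b), and let $\nu=K+1$ or $\nu=2K$, respectively. There is $\eta=\eta(K,\kappa)>0$ with the following property. Suppose that

- $C\ge1/\eta$, or $C$ is a multiple of $\nu$; and
- the units are linear, or they are tanh with $d_F\le\eta$.

Then every ground state has exactly $\nu$ distinct prototypes, forming a simplex or a cross-polytope, respectively.

**(ii)** Let $\kappa$ be as in Theorem 1(c), and let the units be linear, or tanh with $d_F\le K^{-2}$. For every $C$, every ground state has at least $\delta\min(C,K^\alpha)/B$ distinct prototypes.

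In case (i), no readout, however deep, has training accuracy above $\nu/C$, although the inputs are linearly separable. For example, take linear units in the cross-polytope phase. With $2K$ classes, exclusion holds. With $4K$ classes, Theorem 1 and Eq. (2) show that each class shares its prototype with exactly one other.

### C. One inequality locates the transition

The sharp constant comes from the following bound, valid for every probability measure on $\mathbb R^K$:

$$
\mathcal E_{\kappa_c}(\mu)\ge\frac{1-O(K^{-1/3})}{2K}. \tag{3}
$$

To compare it with [11], take $\nu$ unit vectors with inner products at most $s=cK^{-2/3}$, and rescale them by $[2(1-s)]^{-1/2}$. Their energy is at most $1/\nu+\kappa_cs/(1-s)$. For fixed $0\le c<1$, Eq. (3) therefore gives

$$
\nu\le(2+o(1))\frac{K}{1-c}.
$$

For fixed $c>1$, the known codes used in Appendix D have $(1-o(1))K^{4/3}$ points. Thus Eq. (3) recovers Balla's asymptotic bound and shows that linear growth ends at $c=1$.

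## IV. Concluding remarks

In this solvable setting, the fermions of an FBM obey no general exclusion principle. For a wide layer with many classes, two prototypes per unit are optimal over almost the whole interval $\kappa_c<\kappa<1/2$, and further classes are placed on occupied points. For linear units, $d_F$ only rescales the configuration, so tuning it cannot undo the merging.

Several questions remain open. We have not made $B$ or $\eta$ explicit. We have not identified the minimizers below $\kappa_c$ or in the two narrow windows. Our statements concern global minima, and they do not cover training dynamics, correlated inputs, saturated units or the smoothed hinge used for the replica calculation in [1].

## Appendix A: Ground-state identities and the simplex phase

Let $0<\kappa<1$. Since $w(G)\ge\max\{0,\kappa(|x-y|^2-1)\}$, a centered minimizing sequence is tight, and a minimizer exists by lower semicontinuity. Fix a centered minimizer $\mu$. Its energy $E$ is positive because $w(G)>0$ near the diagonal.

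Varying $\mu$ toward a point mass gives

$$
U(x):=\int w(G(x,y))\,d\mu(y)\ge E,
$$

with equality on the support. In particular, the support is compact.

Write $\langle\cdot\rangle$ for the $\mu$-average and $\|\cdot\|$ for the $L^2(\mu)$ norm. On the support, define

$$
(P,N,R,Q)(x)=\frac1E\int(G_+,G_-,G_+^2,G_-^2)(x,y)\,d\mu(y),
$$

$$
Mf(x)=\frac1E\int G_-(x,y)f(y)\,d\mu(y).
$$

The operator $M$ is symmetric, and $M1=N$. Since $G\le1$, we have $R\le P$. Put

$$
g=N-P,\quad\gamma=\langle g\rangle,\quad V=\|g\|^2-\gamma^2,\quad u=2g-\gamma,\quad\beta=1-2\kappa,\quad\tau=\frac1{KE}.
$$

The equation $U=E$ reads $(1-\kappa)P+\kappa N=1$. Hence

$$
P=1-\kappa g,\qquad N=1+(1-\kappa)g,\qquad-\frac1{1-\kappa}\le g\le\frac1\kappa. \tag{A1}
$$

Centering gives $1-|x|^2-\langle|x|^2\rangle=-Eg(x)$, and therefore

$$
2|x|^2=1+Eu(x),\qquad 2x\cdot y=G(x,y)+\frac E2[u(x)+u(y)]. \tag{A2}
$$

### 1. The trace bound

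Let $\Sigma=\langle xx^{\mathsf T}\rangle$. The functions $x\cdot y$ and $u(x)+u(y)$ are orthogonal in $L^2(\mu\times\mu)$. Using $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/K$ and Eq. (A2), we get

$$
\langle R+Q\rangle\ge\tau(1+E\gamma)^2+E(\gamma^2+2V). \tag{A3}
$$

The parallelogram law gives $-G=1+E[u(x)+u(y)]-|x+y|^2$. Multiplying by $G_-/E$ and integrating over $y$ yields

$$
Q=N+e-s,\qquad e=E(uN+Mu),\qquad s=\frac1E\int G_-|x+y|^2d\mu(y)\ge0. \tag{A4}
$$

Since $\langle ug\rangle=\gamma^2+2V$, we have

$$
\langle e\rangle=2E\langle uN\rangle=2E\gamma+(1+\beta)E(\gamma^2+2V).
$$

Let $S=\langle P-R+s\rangle$. Substituting Eq. (A4) and $\langle P+N\rangle=2+\beta\gamma$ into Eq. (A3) gives

$$
0\le S\le(1+E\gamma)\left[2-\tau+\left(\beta-\frac1K\right)\gamma\right]+2\beta EV. \tag{A5}
$$

If $S=0$, continuity shows that any two distinct support points satisfy $|x-y|=1$ or $y=-x$.

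### 2. Two positivity tests

For every bounded $f$, the inequality $2f(x)f(y)\le f(x)^2+f(y)^2$ gives

$$
\iint f(x)f(y)G_+\,d\mu\,d\mu\le E\langle Pf^2\rangle.
$$

Also, $\iint x\cdot y\,d\sigma\,d\sigma\ge0$ for every finite signed measure $\sigma$ on the support. Taking $\sigma=f\mu$ and using Eq. (A2), we obtain

$$
\langle fMf\rangle\le\langle Pf^2\rangle+\langle f\rangle\langle fu\rangle. \tag{A6}
$$

Next, following the idea of [11], fix $x$ and take $\sigma=E^{-1}G_-(x,\cdot)\mu+Q(x)\delta_x$. This measure has mass $N+Q$, and $\int u\,d\sigma=Mu+Qu$. In $\iint G\,d\sigma\,d\sigma$, the cross terms contribute $-2Q^2$ and the added atom contributes $Q^2$. Bounding $G$ by $G_+$ in the remaining term gives

$$
Q^2\le\frac1E\int G_-(x,y)^2P(y)\,d\mu(y)+E(N+Q)(Mu+Qu). \tag{A7}
$$

Averaging over $x$ yields

$$
\langle Q(Q-P)\rangle\le EJ,\qquad J=\langle(N+Q)(Mu+Qu)\rangle. \tag{A8}
$$

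### 3. Proof of Theorem 1(a)

Here $\beta<1/(K+5)$. Comparison with the simplex gives $E\le(1-\kappa)/(K+1)$. Since $\gamma=(\langle N\rangle-1)/(1-\kappa)$, the square bracket in Eq. (A5) is at most

$$
\frac{(\beta-1/K)\langle N\rangle}{1-\kappa}\le0.
$$

By Eq. (A1), $1+E\gamma\ge K/(K+1)$. From $0\le N\le1/\kappa$ we also get $V\le\langle N\rangle/[\kappa(1-\kappa)^2]$. Therefore

$$
0\le S\le\frac{\langle N\rangle}{(1-\kappa)(K+1)}\left[K\beta-1+\frac{2\beta_+}{\kappa}\right].
$$

The last bracket is at most $-\frac5{K+5}+\frac4{K+4}<0$. Hence $\langle N\rangle=S=0$, and distinct support points are at distance one. There are at most $K+1$ of them, and $E=(1-\kappa)\sum m_a^2$ in terms of their masses. The upper bound on $E$ forces $K+1$ equal masses. ∎

## Appendix B: Energy bound at the threshold

In Appendices B–D, $\epsilon=K^{-1/3}$, $K$ is sufficiently large, and all $O(\cdot)$ constants are absolute and independent of $B$. Bounded $K$ is covered by enlarging the constants.

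### 1. Estimates for $\kappa_c\le\kappa\le1/2$

Comparison with the cross-polytope gives $E\le1/(2K)=4\kappa_c^3$. Thus

$$
\tau\ge2,\qquad E/\kappa^3\le4,\qquad E/\kappa^2=O(\epsilon).
$$

By Eq. (A1), $P\le2$, $|g|\le1/\kappa$, $N\le1/\kappa$ and $|u|\le3/\kappa$. The operator $M$ has norm at most $1/\kappa$ on both $L^\infty$ and $L^2$.

Equation (A4) now gives $Q=O(1/\kappa)$. Then Eq. (A7) gives $Q^2\le2Q+O(1)$. Together with Eq. (A3), this shows

$$
Q=O(1),\qquad\tau=O(1). \tag{B1}
$$

Finally, $\langle gMu\rangle=2\langle gMg\rangle-\gamma^2-(1-\kappa)\gamma\|g\|^2$. Applying Eq. (A6) to $g$ and using $\kappa\gamma\le1$, we find

$$
\langle gMu\rangle\le\gamma^3+3\gamma V+5\|g\|^2. \tag{B2}
$$

### 2. Proof of Eq. (3)

Take $\kappa=\kappa_c$. We must show that $\tau\le2+O(\epsilon)$. Put $t=\kappa\gamma\in[-O(\epsilon),1]$ and $v=\kappa^2V$. We estimate $\langle Q(Q-P)\rangle$ from both sides.

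*Upper bound.* Apply Eq. (A6) to $f=u_-$. Its left side is nonnegative, so $0\le(2-\langle u_-\rangle)\|u_-\|^2$. Hence $\langle u_-\rangle\le2$ and $\langle uP\rangle\ge-4$. Since $\kappa\langle uP\rangle=t-t^2-2v$, this gives

$$
2v\le t(1-t)+O(\epsilon).
$$

By Eq. (B1), $N+Q=g+O(1)$ and $J=\langle gMu\rangle+O(\kappa^{-2})$. Equations (A8) and (B2) yield

$$
\langle Q(Q-P)\rangle\le\frac E{\kappa^3}(t^3+3tv)+O(\epsilon)\le6t^2-2t^3+O(\epsilon). \tag{B3}
$$

If $t<0$, the last step holds because $t=O(\epsilon)$.

*Lower bound.* Equation (A2) gives, on the support,

$$
4x^{\mathsf T}\Sigma x\le E(P+Q+O(\epsilon)),\qquad4|x|^4=1+O(\epsilon).
$$

Let $\Sigma^+$ be the pseudoinverse of $\Sigma$. The support lies in the range of $\Sigma$, so Cauchy–Schwarz gives $|x|^4\le(x^{\mathsf T}\Sigma x)(x^{\mathsf T}\Sigma^+x)$. Moreover, $\langle x^{\mathsf T}\Sigma^+x\rangle\le K$. For $T=P+Q+c\epsilon$ with a large absolute constant $c$, we conclude that $\langle1/T\rangle\le1/\tau$.

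Write $T=\tau+a$ and $P=p+b$, where $p=\langle P\rangle=1-t$. The identity $\tau^2/T=\tau-a+a^2/T$ implies $\langle a\rangle\ge\langle a^2/T\rangle$. Since $\langle b\rangle=0$ and $2\tau-3p>0$,

$$
\langle(T-P)(T-2P)\rangle\ge(\tau-p)(\tau-2p)+\left\langle\frac{2\tau-3p}{T}a^2+(a-b)(a-2b)\right\rangle.
$$

We claim that the last integrand is nonnegative. Since $0\le P\le1+O(\epsilon)$, we have $|b|\le1+O(\epsilon)$, so both terms are nonnegative when $a\ge3$. When $a<3$,

$$
\frac{2\tau-3p}{T}\ge\frac15-O(\epsilon)\ge\frac18,
$$

and the integrand is at least $(3a-4b)^2/8$.

Now $Q(Q-P)=(T-P)(T-2P)+O(\epsilon)$. Combining the two bounds and rearranging gives

$$
(\tau-2)(\tau-1+3t)+2t(1-t)^2\le O(\epsilon).
$$

As $\tau\ge2$ and $t\ge-O(\epsilon)$, it follows that $\tau\le2+O(\epsilon)$. ∎

## Appendix C: The cross-polytope phase

Let $\kappa$ be as in Theorem 1(b), and put $\zeta=\epsilon+1/B$. The interval in (b) is nonempty only if $\epsilon\le B^{-1/2}$, so choosing $B$ large makes $\zeta$ as small as needed.

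**Step 1: the mean radius is controlled.** We have $\mathcal E_{\kappa_c}(\mu)=E[1-(\kappa-\kappa_c)\gamma]$. Equation (3) and $E\le1/(2K)$ imply $(\kappa-\kappa_c)\gamma\le O(\epsilon)$. Also, $\kappa/(\kappa-\kappa_c)\le1+1/(2B\epsilon)$. Thus $\kappa\gamma=O(\zeta)$ if $\gamma\ge0$, while $|\gamma|\le2$ if $\gamma<0$. In either case,

$$
E(1+|\gamma|)/\kappa^2=O(\zeta). \tag{C1}
$$

**Step 2: one quantity controls the fluctuations.** Define

$$
z=Q-1,\qquad\Delta=\kappa|\gamma|+\|z\|^2.
$$

Equation (A4) becomes $(1-\kappa)g=z-e+s$. Since $\|u\|\le2\|g\|$, we have $\|e\|\le4E\|g\|/\kappa$. Equation (A5) gives $\langle s\rangle\le2|\gamma|+2E\|g\|^2$. Multiplying the identity by $g$, averaging, and using $gs\le s/\kappa$, we get

$$
\tfrac12\|g\|^2\le\|g\|\|z\|+\frac{6E}\kappa\|g\|^2+\frac{2|\gamma|}\kappa.
$$

Consequently,

$$
\|g\|^2=O(\|z\|^2+|\gamma|/\kappa)=O(\Delta/\kappa^2). \tag{C2}
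$$

In particular, $E|\gamma|$, $|\langle e\rangle|$ and $\|e\|\|z\|$ are all $O(\epsilon\Delta)$.

**Step 3: both sides of Eq. (A8) are estimated.** Put $\theta=\kappa/(1-\kappa)\le1$. Then

$$
Q-P=z+\kappa g\ge(1+\theta)z-\theta e.
$$

Equation (A3), with $R\le P$ and $\tau\ge2$, gives $\langle z\rangle\ge\kappa\gamma+4E\gamma$. Multiplying the displayed inequality by $Q=1+z\ge0$ and averaging, we obtain

$$
\langle Q(Q-P)\rangle\ge(1+\theta)(\kappa\gamma+\|z\|^2)-O(\epsilon\Delta).
$$

On the other side, $N+Q=2+(1-\kappa)g+z$ gives

$$
J=2\langle u(N+Q)\rangle+\langle((1-\kappa)g+z)Qu\rangle+\langle zMu\rangle+(1-\kappa)\langle gMu\rangle.
$$

The first two terms sum to $4\gamma+O(\|g\|^2+\|z\|^2)$, and the third is $O(\|z\|\|g\|/\kappa)$. By Eq. (B2), the fourth is at most $O((1+|\gamma|)\|g\|^2)$. Equations (C1) and (C2) therefore give $EJ\le O(\zeta\Delta)$. For large $B$, Eq. (A8) now implies

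$$
\kappa\gamma+\|z\|^2\le\Delta/3. \tag{C3}
$$

**Step 4: the fluctuations vanish.** Suppose that $\gamma<0$. Equation (C3) gives $\|z\|^2\le2\kappa|\gamma|$, so $V=O(|\gamma|/\kappa)$ by Eq. (C2). Equation (A5) then forces

$$
\beta-\frac1K\le O\!\left(\frac\beta{K\kappa}\right).
$$

If $\beta\ge2/K$, the left side is at least $\beta/2$ and the right side is $O(\epsilon^2\beta)$. If $\beta<2/K$, the left side exceeds $2B/K^2$ and the right side is $O(K^{-2})$. Both cases are impossible for large $B$.

Hence $\gamma\ge0$, and Eq. (C3) gives $\Delta=0$. Equation (C2) gives $g=0$, and Eq. (A5) gives $\tau=2$ and $S=0$. All support points therefore have $|x|^2=1/2$, and distinct ones are orthogonal or antipodal. Since $P=1$, each has mass $E=1/(2K)$. This proves Theorem 1(b). ∎

## Appendix D: Below the threshold

We use two published results.

- For each prime power $q$, there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$, with sum zero and mutual inner products in $\{-1/q,1/q^2\}$. They arise from generalized quadrangles; see [13] and Table 1 of [14].
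- For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [15].

Choose the largest prime power $q\le K^{1/3}$, and scale these vectors by $[2(1-q^{-2})]^{-1/2}$. Distinct points then have $G\le0$. For $\kappa\le\kappa_c$, their uniform measure has energy

$$
\frac1{(q+1)(q^3+1)}+\frac\kappa{q^2-1}\le\kappa K^{-2/3}+O(K^{-\alpha}). \tag{D1}
$$

Conversely, let $\kappa\le(1-\delta)\kappa_c$. For every probability measure $\mu$, Eq. (3) gives

$$
\begin{aligned}
\mathcal E_\kappa(\mu)&=\left(1-\frac\kappa{\kappa_c}\right)\iint G_+\,d\mu\,d\mu+\frac\kappa{\kappa_c}\mathcal E_{\kappa_c}(\mu)\\
&\ge\delta\iint G_+\,d\mu\,d\mu+\kappa K^{-2/3}-O(K^{-4/3}).
\end{aligned} \tag{D2}
$$

A measure with $\nu$ support points has $\iint G_+\,d\mu\,d\mu\ge1/\nu$. Comparing Eqs. (D1) and (D2) proves Theorem 1(c).

For Theorem 2(ii), draw $C$ prototypes independently from the scaled code. The expectation of $\mathcal F$ exceeds Eq. (D1) by at most $O(1/C+K^{-2})$, accounting for the diagonal terms, $|\bar x|^2$ and $Y$. Since $\mathcal F\ge\mathcal E_\kappa$, a ground state with $\nu$ distinct prototypes satisfies $\delta/\nu\le O(K^{-\alpha}+1/C)$. ∎

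## Appendix E: Exact merging at finite size

We prove Theorem 2(i). Here $K$ and $\kappa$ are fixed, and constants may depend on them. Let $\Pi$ be a centered copy of the relevant polytope.

### 1. The potential of $\Pi$ is minimal only at its vertices

For the uniform measure on $\Pi$, the quantity $U(x)-E$ is affine in $\kappa$ and nonnegative on an open interval of $\kappa$. If it vanishes at one such $\kappa$, it vanishes identically. The averages of $G(x,\cdot)$ and $G_+(x,\cdot)$ then equal their values at a vertex. The first equality places $x$ on the circumsphere.

For the cross-polytope in standard position, the second equality reads $\|x\|_1=\|x\|_2$, so $x$ is a vertex. For the simplex, the two equalities give $G(x,p)\ge0$ for every vertex $p$. On the circumsphere these numbers are the barycentric coordinates of $x$, so again $x$ is a vertex.

### 2. All prototypes approach vertices

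If the theorem fails, there is a sequence of counterexamples with $\eta\to0$. Spreading the classes as evenly as possible over $\Pi$ shows that their ground states satisfy $\mathcal F(\mu)\to E$. Hence $\bar x\to0$ and the second moments are bounded. By lower semicontinuity and Theorem 1, a subsequence converges weakly to the uniform measure on a centered polytope, which we call $\Pi$.

Passing to a further subsequence, either $C$ is bounded or $C\to\infty$. In the first case, weak convergence forces every prototype toward a vertex. In the second, each $x_c$ minimizes

$$
\frac1C\sum_{c'\ne c}G_+(x,x_{c'})+\kappa|x|^2+\frac12Y(x).
$$

These functions are at least $\kappa|x|^2$, and they converge to $U$ plus a constant, uniformly in $c$ and on bounded sets. By the previous subsection, all prototypes again approach vertices uniformly.

The prototypes thus form $\nu$ clusters, with diameters tending to zero and masses $m_a\to1/\nu$.

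### 3. The clusters are exactly vertices

Draw $X_a$ independently and uniformly from the classes in each cluster. Choose a labelled congruent copy $(p_a)$ of $\Pi$ that minimizes

$$
\rho=\sum_a\mathbb E|\xi_a|,\qquad\xi_a=X_a-p_a.
$$

Then $\sup|\xi_a|\to0$. Let $\mu'=\sum_am_a\delta_{p_a}$, which is an admissible competitor, and put $\ell_{ab}=2(p_a-p_b)\cdot(\xi_a-\xi_b)$. Expansion gives

$$
\mathcal F(\mu)-\mathcal F(\mu')=\frac2{\nu^2}\,\mathbb E\left[\sum_{\text{edges}}w(-\ell_{ab})+\kappa\sum_{\text{diagonals}}\ell_{ab}\right]+o(\rho). \tag{E1}
$$

Indeed, the quadratic terms are $O(\rho\sup|\xi_a|)$. The other errors are $o(\rho)$ because $m_a\to1/\nu$, $\bar x\to0$ and $\nabla Y\to0$.

The simplex has no diagonals. In the cross-polytope, where $K\ge3$, the sum of $\ell$ over two diagonals equals its sum over the four edges joining them. Thus $\sum_{\text{edges}}\ell=(K-1)\sum_{\text{diagonals}}\ell$, and in this phase $\kappa/(K-1)<1-\kappa$. In both phases, the expectation in Eq. (E1) is therefore at least $cL$, where $c>0$ and

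$$
L=\sum_{\text{edges}}\mathbb E|\ell_{ab}|.
$$

It remains to show that $\rho=O(L)$. By independence and Jensen's inequality, every edge satisfies

$$
|\mathbb E\ell_{ab}|\le L,\qquad\mathbb E\,|(p_a-p_b)\cdot(\xi_a-\mathbb E\xi_a)|\le L.
$$

The edges at a vertex span $\mathbb R^K$, so $\mathbb E|\xi_a-\mathbb E\xi_a|=O(L)$. Applying the four-edge identity to the three pairs among any three diagonals gives $\mathbb E\ell_{ab}=O(L)$ on diagonals as well.

On an affinely spanning set, the only displacements that preserve all distances to first order are infinitesimal rigid motions. Hence $(\mathbb E\xi_a)$ is within $O(L)$ of such a motion, of size $O(\rho)$. Applying the corresponding finite motion to $(p_a)$ and using the minimality of $\rho$, we get $\rho\le O(L)+O(\rho^2)$. Thus $\rho=O(L)$.

Equation (E1) now gives $0\ge(c'-o(1))\rho$ with $c'>0$. So $\rho=0$ eventually, contradicting the choice of counterexamples. ∎
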